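# The Maximal Generalized Triple Rank Is Given by the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multiple decomposition of Yang, Zheng and Bai writes a tensor of order $N$ as a product of $N$ factor tensors. They bounded the associated generalized triple rank by the second largest dimension of the tensor. We replace this bound by the parameter count. For each $N\ge4$, the maximal generalized triple rank of real $I\times\cdots\times I$ tensors equals $\lceil I/N^{1/(N-1)}\rceil$ for a set of $I$ of density one, and exceeds this value by at most one for every large $I$. This follows from a threshold theorem that allows unequal dimensions and unequal short dimensions. The same theorem gives the exact Multiple rank of almost every cubical tensor, again for a set of $I$ of density one. We also prove the explicit bound $I/N^{1/(N-1)}+7$ for all $N\ge3$ and all $I$, and an asymptotically sharp bound for arbitrary formats.

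## 1. Introduction

A tensor decomposition stores a multiway array in several smaller factors. One of the first questions about a decomposition is how large the factors must be in order to represent every tensor of a given format. Counting parameters gives a lower bound. A matching upper bound is harder, since parameters may be redundant and special tensors may need larger factors than generic ones.

For the CP decomposition, Lickteig [7] determined the generic rank of $I\times I\times I$ tensors, and Blekherman and Teitler [3] showed that the maximal rank is at most twice the generic rank. Buczyński and Michałek [4] recently proved that the maximal rank in this format is $I^2/3+O(I^{3/2})$.

For tensor networks, Bernardi, De Lazzari and Gesmundo [1] bounded the dimension of the set of representable tensors. An observation in [1, §1.2], based on results of Strassen and Lickteig, implies that every complex $I\times I\times I$ tensor is a *limit* of tensor rings of bond dimension $(2/3+o(1))I$. Bernardi and Gesmundo [2] treated triangular networks with one dimension equal to two.

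The triple decomposition of Qi et al. [9] is the third-order tensor ring with equal bond dimensions. Yang, Zheng and Bai [10] extended it to all orders and to unequal short dimensions. In their Multiple decomposition each summation index is shared by $N-1$ factors. Let $R(I_1,\dots,I_N)$ be the largest generalized triple rank in $\mathbb R^{I_1\times\cdots\times I_N}$. Their basic result [10, Theorem 3.1], which extends the bound of [9], is

$$R(I_1,\dots,I_N)\le \operatorname{submax}\{I_1,\dots,I_N\}.\tag{1.1}$$

We know of no better published bound for all cubical tensors. The parameter count gives only the lower bound

$$\rho=\Big(\frac{I_1\cdots I_N}{I_1+\cdots+I_N}\Big)^{1/(N-1)},$$

a quantity used in [10] as a guide for choosing ranks in experiments. For cubical tensors $\rho=I/\gamma$, where $\gamma=N^{1/(N-1)}\in(1,2)$. We show that $\rho$ governs the maximal rank. Our contributions are the following.

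- **A sharp threshold (Theorem 4.2).** Let $N\ge4$, and let all dimensions and short dimensions be comparable to a large number $I$. Every tensor has a Multiple decomposition once the parameters outnumber the entries by $\delta I^{N-1}$, for any fixed $\delta>0$. This margin is an arbitrarily small fraction of what is gained by raising one short dimension by one.
- **Exact ranks (Theorem 4.3).** For $N\ge4$ and comparable dimensions, $\lceil\rho\rceil\le R\le\lceil\rho+o(1)\rceil$. For a set of $I$ of density one, $R(I,\dots,I)=\lceil\rho\rceil$, and we determine the Multiple rank of almost every tensor of that format.
- **Bounds for all sizes (Theorems 3.4 and 3.6).** For all $N\ge3$ and all $I$, we have $R(I,\dots,I)<\rho+7$. In every format, $R\le(1+C_NI_{\min}^{-1/2})\rho$.

All decompositions are exact and real. As in [4], we construct a decomposition of the zero tensor at which the differential is surjective. The decomposition itself is built differently, by bordering the factor tensors and dissecting boxes.

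Section 2 fixes the notation. Section 3 proves the bounds for all sizes, Section 4 proves the threshold and the exact formulas, and Section 5 concludes.

## 2. Preliminary

Throughout, $N\ge3$, $M=N-1$, $\Pi=I_1\cdots I_N$ and $\langle m\rangle=\{0,\dots,m-1\}$. Unit vectors are written $\mathbf e_x$, and $1[\cdot]$ is an indicator. Deleting the $n$th entry of a tuple $p$ gives $p_{-n}$.

A *cell* is an element of $\prod_n\langle I_n\rangle$. An *$n$-line* is the set of cells with prescribed coordinates in all modes except $n$, and we identify it with these coordinates. A *slice* is the set of cells with a prescribed first coordinate. A *box* is a Cartesian product of finite sets, whose cardinalities are its *sides*. The space of arrays supported on a set $Y$ is $\mathbb R^Y$.

**Definition 2.1 (Multiple decomposition [10]).** Let $\mathbf r=(r_1,\dots,r_N)$. A Multiple decomposition of $\mathcal X$ with short dimensions $\mathbf r$ is an expression

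$$\mathcal X=\sum_{p\in\langle r_1\rangle\times\cdots\times\langle r_N\rangle}\mathbf a_1(p_{-1})\otimes\cdots\otimes\mathbf a_N(p_{-N}),\tag{2.1}$$

where the vectors $\mathbf a_n(p_{-n})\in\mathbb R^{I_n}$ are the mode-$n$ fibers of the $n$th factor tensor.

The generalized triple rank $\mathrm{GTriRank}(\mathcal X)$ is the least $r$ for which (2.1) holds with $\mathbf r=(r,\dots,r)$. Among the possible vectors $\mathbf r$ with all entries at most $\mathrm{GTriRank}(\mathcal X)$, the Multiple rank $\mathrm{MtpRank}(\mathcal X)$ is the lexicographically first one of least $\ell_1$ norm.

**Definition 2.2 (Universal short dimensions).** Let $\Phi_{\mathbf r}$ be the polynomial map given by the right side of (2.1). It has

$$P(\mathbf r)=\sum_{n=1}^N I_n\prod_{j\ne n}r_j$$

variables. We call $\mathbf r$ *universal* if $\Phi_{\mathbf r}$ is surjective.

The image of the differential of $\Phi_{\mathbf r}$ is the sum of the spaces $\mathbb R^{I_n}\otimes\mathbf g_n(p_{-n})$, with $\mathbb R^{I_n}$ placed in mode $n$, where

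$$\mathbf g_n(p_{-n})=\sum_{p_n}\bigotimes_{j\ne n}\mathbf a_j(p_{-j}).$$

We call these tensors the *generators*.

**Remark 2.1.** For $N\ge4$, the Kronecker symbols in the printed proof of (1.1) force $i_2=\cdots=i_N$. The statement is nevertheless correct. Let $I_1$ be the largest dimension and let $\pi$ permute $\{2,\dots,N\}$ cyclically. Take $\mathbf a_j=1[p_1=0]\,\mathbf e_{p_{\pi(j)}}$ for $j\ge2$ and $\mathbf a_1=\mathcal X(:,p_{\pi(2)},\dots,p_{\pi(N)})$, with zeros for indices out of range.

## 3. Bounds on the generalized triple rank

We begin with a necessary and a sufficient condition for universality. The second is the criterion of [4, Lemma 2.1], applied to $\Phi_{\mathbf r}$.

**Lemma 3.1.**

1. For almost every $\mathcal X$, every decomposition (2.1) has $P(\mathbf r)\ge\Pi$. In particular, $\mathrm{GTriRank}(\mathcal X)\ge\lceil\rho\rceil$ for almost every $\mathcal X$.
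2. If $\Phi_{\mathbf r}$ vanishes at a point where its differential is surjective, then $\mathbf r$ is universal.

*Proof.* If $P(\mathbf r)<\Pi$, the image of $\Phi_{\mathbf r}$ has measure zero, and there are countably many $\mathbf r$. This proves part 1. In part 2, the image contains a neighborhood of zero by the submersion theorem, and it is closed under scaling. ∎

### 3.1. Reachable sets

The next definition describes the families of generators that we will realize.

**Definition 3.1 (Width and reachability).** Let $J$ be a set of $M$ modes and let $\mathbf q=(q_j)_{j\in J}$. A matrix $\mathbf K$ with columns indexed by $p\in\prod_{j\in J}\langle q_j\rangle$ has *width* at most $h$ if its columns have the form

$$\mathbf K(:,p)=\sum_{\sigma\in\langle h\rangle}\bigotimes_{j\in J}\mathbf c_j(\sigma,p),\tag{3.1}$$

where the vector $\mathbf c_j(\sigma,p)$ does not depend on $p_j$. A set $Y$ of row indices is *reachable from $\mathbf q$ with width $h$* if some such matrix has column space $\mathbb R^Y$.

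Reachability of a box depends only on its sides, and it passes to smaller boxes.

Ranks of short sums of Kronecker products are studied in [6]. We prove directly the case needed here. The proof is a discrete form of the classical dissection of one rectangle into another by a slanted cut.

**Lemma 3.2.** Let $u,v,a,b$ be positive integers with $a\ge u$ and $ab\le uv$. There is a matrix of full row rank, with rows $(x,y)\in\langle a\rangle\times\langle b\rangle$ and columns $(p,p')\in\langle u\rangle\times\langle v\rangle$, which can be written both

1. as a sum of $\lceil a/u\rceil+1$ terms $f(x,p)\,g(y,p')$, and
2. as a sum of two terms $f(x,p,p')\,g(y,p')$.

In each term and each column, $f$ is nonzero for at most one $x$, and $g$ is nonzero for at most one $y$.

*Proof.* Put $\ell(x,y)=vx+ay$. For $\epsilon>0$, consider the matrix with entries

$$1\big[x=p+u\lfloor p'/b\rfloor\big]\,1[y=p'\bmod b]+\epsilon^{\,av-\frac12-\ell(x,y)}\,1[x=p+a-u]\,1[y=p'-v+b].$$

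It has form 2. Splitting the first term according to the value of $\lfloor x/u\rfloor$ gives form 1.

Suppose $\ell(x,y)<av$. The point $(x\bmod u,\ y+b\lfloor x/u\rfloor)$ has $\ell$-value $\ell(x,y)-\lfloor x/u\rfloor(uv-ab)<av$. Its second coordinate is therefore less than $v$, so it is a column index. As $\epsilon\to0$, row $(x,y)$ tends to the unit vector at this column.

Suppose $\ell(x,y)\ge av$. Then $vx>av-ab\ge v(a-u)$. Since also $b\le v$, the point $(x-a+u,\ y+v-b)$ is a column index. Its $\ell$-value is $\ell(x,y)+uv-ab\ge av$. After rescaling, row $(x,y)$ tends to the unit vector at this column.

Each of the two assignments is injective, and $\ell$ separates their images. The limit rows are thus independent, and so are the rows for small $\epsilon$. ∎

We will compose such matrices. A *branch* is a matrix $\prod_j\omega_j(p)\,1[y_j=\varphi_j(p)]$ in which $\omega_j$ and $\varphi_j$ depend only on the $p_l$ with $l$ in a set $D_j$. Start from the identity on $\langle q\rangle^M$, which is one branch with $D_j=\{j\}$.

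A *step* multiplies the current matrix on the left by a matrix of full row rank acting on two coordinates $(j,l)$. It changes their sides from $(u,v)$ to $(a,b)$, where $ab\le uv$. We use three kinds of steps.

| Step | Matrix used | Branches are multiplied by | Effect on the sets $D$ |
|---|---|---|---|
| product ($a\ge u$) | Lemma 3.2, form 1 | $\lceil a/u\rceil+1$ | none |
| one-sided ($a\ge u$) | Lemma 3.2, form 2 | $2$ | $D_j$ becomes $D_j\cup D_l$ |
| free | matrix of any surjection of index sets | $1$ | both become $D_j\cup D_l$ |

Suppose that at the end there is a permutation $\beta$ with $\beta(j)\notin D_j$ for all $j$. Renaming $p_{\beta(j)}$ as $p_j$ gives the form (3.1). The final box is then reachable from $(q,\dots,q)$, with width equal to the number of branches. By symmetry, its sides may be listed in any order.

### 3.2. Bordered factor tensors

Put $t(2)=3$ and $t(n)=2$ for $n\ge3$. Choose integers $0\le d_2\le I_2$ and $0\le d_3\le I_3$, and sets $Z_2,\dots,Z_N$ whose union is $\langle I_1\rangle$. Define the boxes

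$$Y_t=\{i_{-1}:i_t<d_t\}\quad(t=2,3),\qquad B_n=\{i_{-n}:i_1\in Z_n,\ i_{t(n)}\ge d_{t(n)}\}\quad(n\ge2).$$

**Theorem 3.3.** Suppose that $Y_2$ and $Y_3$ are reachable from $\mathbf q_{-1}$, and that each $B_n$ is reachable from $\mathbf q_{-n}$, all with width $h$. Then $(q_1+h,\dots,q_N+h)$ is universal.

*Proof.* For $n\ge2$, take $\mathbf K_n$ of width $h$ with column space $\mathbb R^{B_n}$. For each $t$, the Gram determinant of the rows of (3.1) indexed by $Y_t$ is a nonzero polynomial in the entries of the vectors $\mathbf c_j$. Hence a single matrix $\mathbf K_1$ of width $h$ has independent rows on $Y_2$ and independent rows on $Y_3$. We claim that

$$\sum_{n=1}^N\mathbb R^{I_n}\otimes\operatorname{col}(\mathbf K_n)=\mathbb R^{I_1\times\cdots\times I_N}.\tag{3.2}$$

The first summand lets us choose an element of $\operatorname{col}(\mathbf K_1)$ separately in each slice. In a slice with $i_1\in Z_n$, choose it to agree with a given tensor on $Y_{t(n)}$. The difference is supported on the lines in $B_n$, so it lies in the $n$th summand. This proves (3.2).

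Let $\mathbf c^{(n)}_j$ be the vectors representing $\mathbf K_n$. Let each $p_j$ range over $q_j$ *ordinary* values and $h$ *special* values. If $p_{-j}$ has exactly one special entry $p_n=\sigma$, put $\mathbf a_j(p_{-j})=\mathbf c_j^{(n)}(\sigma,p_{-n})$, which is independent of $p_j$. Otherwise put $\mathbf a_j(p_{-j})=0$.

Every term of (2.1) vanishes. If no entry other than $p_n$ is special, then $\mathbf a_n=0$. If $p_n$ and $p_m$ are both special, then $\mathbf a_j=0$ for $j\notin\{n,m\}$. On the other hand, for ordinary $p_{-n}$ the generator $\mathbf g_n(p_{-n})$ is the column $\mathbf K_n(:,p_{-n})$. By (3.2) the differential is surjective, and Lemma 3.1 applies. ∎

### 3.3. Cubical tensors

**Theorem 3.4.** For all $N\ge3$ and $I\ge1$,

$$\lceil I/\gamma\rceil\le R(I,\dots,I)\le\lceil(I+2)/\gamma\rceil+4<I/\gamma+7.$$

Moreover, $R(I,I,I)\le\lceil(I+1)/\sqrt3\rceil+3$.

*Proof.* The lower bound is Lemma 3.1. We apply Theorem 3.3 with $d_2=d_3=d=\lceil I/N\rceil$ and $|Z_n|=z=\lceil I/M\rceil$. Every box to be reached has sides $(b_1,b_2)\in\{(d,I),(z,I-d)\}$ and $b_3=\cdots=b_M=I$. Therefore

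$$b_1\cdots b_M\le I^{M-1}(I+M)/N.\tag{3.3}$$

Put $q=\lceil(I+1)/\sqrt3\rceil$ if $N=3$, and $q=\lceil(I+2)/\gamma\rceil$ otherwise. By (1.1) we may assume $q<I$.

*Case $M=2$.* By (3.3), $b_1b_2\le q^2$, and both sides are at most $2q$. At most one product step is needed. It gives width at most $3$, and $\beta$ exchanges the two coordinates.

*Case $M=3$.* Let $t=\lceil b_1b_2/q\rceil$. Then $t\le b_2$, since $b_1\le q$. Using $q-1\le\frac34(I+2)$, we obtain

$$tqI\le(b_1b_2+q-1)I\le\tfrac14(I^3+6I^2+6I)\le q^3.$$

Apply a one-sided step $(q,q)\to(I,t)$ to coordinates $(3,2)$, and then a one-sided step $(t,q)\to(b_2,b_1)$ to coordinates $(2,1)$. There are four branches, with $D_1=\{1\}$, $D_2=\{1,2\}$ and $D_3=\{2,3\}$. Take $\beta(j)\equiv j+1\pmod3$.

*Case $M\ge4$.* Put $t_{M-2}=\lceil b_{M-2}I^2/q^2\rceil$, then $t_j=\lceil b_jt_{j+1}/q\rceil$ for $j=M-3,\dots,2$, and $t_1=q$. The number rounded to obtain $t_j$ is at least $b_j$, and $b_2\ge I/2$. So the roundings cost a factor of at most $(1+1/I)^{M-2}$ in total. By (3.3),

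$$b_1t_2\,q^{M-2}\le\frac{I^M}N\Big(1+\frac MI\Big)\Big(1+\frac1I\Big)^{M-2}\le\frac{(I+2)^M}N\le q^M.$$

Here we used $(1+2x)^M\ge(1+x)^M+Mx(1+x)^{M-1}$ for $x\ge0$.

We can therefore apply free steps $(t_j,q)\to(b_j,t_{j+1})$ to coordinates $(j,j+1)$, for $j=1,\dots,M-3$. Next, treat coordinates $M-1$ and $M$ as one coordinate of side $q^2$, and apply the product step $(q^2,t_{M-2})\to(I^2,b_{M-2})$. Since $I^2/q^2\le\gamma^2\le3$, there are at most four branches. We have $D_j\subseteq\{1,\dots,j+1\}$ for $j\le M-2$, and $D_{M-1}=D_M=\{M-1,M\}$. Take $\beta(j)\equiv j+2\pmod M$. ∎

For example, the maximal triple rank for $I=1000$ lies between $578$ and $581$, whereas (1.1) gives $1000$.

### 3.4. Arbitrary formats

For unbalanced formats we must reach boxes whose sides differ greatly.

**Lemma 3.5.** Let $q,b_1,\dots,b_M$ be integers, all at least $\mu\ge1$, with $q^M\ge(1+1/\mu)^{M-1}b_1\cdots b_M$. Then a box with sides $b_j$ is reachable from $(q,\dots,q)$ with width at most $2^{M-2}(q/\mu+2)$.

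*Proof.* Order the sides so that $b_1\le\cdots\le b_M$. Let $t_j$ denote the current sides, which are initially equal to $q$. While there are $j,l$ with $t_j<b_j$ and $t_l>b_l$, replace $(t_j,t_l)$ by

$$(b_j,\lfloor t_jt_l/b_j\rfloor)\ \text{ if }t_jt_l\ge b_jb_l,\qquad(\lfloor t_jt_l/b_l\rfloor,b_l)\ \text{ otherwise}.$$

Each $t_j$ stays between $q$ and $b_j$. Each replacement uses two unfinished coordinates and finishes one, so there are at most $M-1$ replacements. Each divides $\prod t_j$ by at most $1+1/\mu$. Thus $\prod t_j\ge\prod b_j$ at the end, and hence $t_j\ge b_j$ for all $j$.

Realize the replacements by one-sided steps, except for the pair $(j,l)=(M,1)$. This pair occurs at most once, and for it we use a product step, with $a/u\le v/b\le q/\mu$. This gives the stated width.

If $b_j\le q$, then $D_j=\{j\}$. If $b_j>q$, every other element $l$ of $D_j$ has $b_l<q$, so $l<j$. Also $1\notin D_M$. Take $\beta(j)\equiv j+1\pmod M$. ∎

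**Theorem 3.6.** For each $N\ge3$ there is a constant $C_N$ such that, in every format,

$$\rho\le R(I_1,\dots,I_N)\le\big(1+C_NI_{\min}^{-1/2}\big)\rho,\qquad I_{\min}=\min_nI_n.$$

*Proof.* Let $I_1$ be the largest dimension. Put $S=\sum_nI_n$, $\theta=I_1/S\ge1/N$, $\epsilon=I_{\min}^{-1/2}$ and $\mu=\max\{1,1/(N\epsilon)\}$. In Theorem 3.3 take $|Z_n|=\lceil I_1I_n/(S-I_1)\rceil$.

If $1-\theta\ge\epsilon$, take $d_t=\lceil\theta I_t\rceil$. Before rounding, each box has volume $\Pi/S=\rho^M$ and all its sides are at least $1/(N\epsilon)$. At most two sides need rounding up.

If $1-\theta<\epsilon$, take $d_t=I_t$. Then the $B_n$ are empty, and $|Y_t|=\rho^M/\theta\le(1+N\epsilon)\rho^M$.

In both cases each box fits in one with sides at least $\mu$ and volume at most $(1+N\epsilon)^2\rho^M$. Also $\rho\ge I_{\min}/N\ge1/(N\epsilon)$. Hence Lemma 3.5 applies with $q=\lceil(1+N\epsilon)^2\rho\rceil$, and

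$$R\le q+2^{M-2}(N\epsilon q+2).$$

The result follows because $\epsilon\le1\le N\epsilon\rho$. ∎

## 4. The sharp threshold and the exact ranks

The construction of Theorem 3.3 wastes the parameters in the border. To obtain exact ranks we must use these parameters too. We also need a more accurate way to reach sets.

### 4.1. Packing unions of boxes

Call a representation (3.1) *split* if, for every $\sigma$ and $j$, there are $l\in J\setminus\{j\}$ and a scalar function $w$ such that

$$\mathbf c_j(\sigma,p)=w(p_l)\,\mathbf c'(p),\qquad\text{with }\mathbf c'\text{ independent of }p_l.\tag{4.1}$$

**Lemma 4.1.** Let $M\ge3$, $m\ge1$ and $c,\delta>0$. There is an integer $h_0$ such that the following holds for every $H$ and all sufficiently large $I$. Let $cI\le q_j\le I$ for all $j$. Let $Y$ be a disjoint union of at most $m$ boxes, each side of which lies in $[cI,I]$ or is at most $H$. If

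$$|Y|\le\prod_jq_j-\delta I^{M-1},$$

then $Y$ is reachable from $\mathbf q$ by a split representation of width $h_0$.

It is essential below that $h_0$ does not depend on $H$.

*Proof.* Let $L=\lfloor I/k\rfloor$, where $k=k(M,m,c,\delta)$ is so large that

$$L\le cI,\qquad(m+1)(M+1)L\le\delta I,\qquad2mL^M\le(cI)^M.$$

A *conversion* between two boxes is a matrix of full row rank which is a sum of boundedly many Kronecker products of $M$ matrices, each with at most one nonzero entry per column. All bounds here depend only on $M,m,k$. Restriction to a smaller box is a conversion. So is a product step with bounded $a/u$, and so is a composite of boundedly many conversions.

A *tower* of height $t$ in direction $l$ is a box with side $t$ in coordinate $l$ and side $L$ in all other coordinates. We use three facts.

(a) *The box $\prod\langle q_j\rangle$ converts to a tower of height $t_0$, where $t_0L^{M-1}\ge\prod q_j-MLI^{M-2}$.* Fix the height coordinate. For each other $j$, apply the product step $(t,q_j)\to(\lfloor tq_j/L\rfloor,L)$. Each step loses volume at most $LI^{M-2}$. For large $I$ we get $t_0\ge mL$.

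(b) *A box $\mathbf b$ with $L\le b_j\le I$ for $j\ne l$ can be obtained from a tower in direction $l$ of volume at most $\prod b_j+MLI^{M-2}$.* Work backwards from $\mathbf b$, using the product steps $(L,\lceil tb_j/L\rceil)\to(b_j,t)$.

(c) *A tower of height $t\in[L,t_0]$ converts to a tower of the same height in any other direction.* Use the product step $(L,t)\to(t,L)$.

To each box $Y'=\prod Y'_j$ of $Y$ we now attach a box $\mathbf b$ as in (b), together with a surjection from arrays on $\mathbf b$ to $\mathbb R^{Y'}$. Call a side *short* if it is at most $H$.

- If $Y'$ has at most one short side, let $\pi$ permute $J$ cyclically. Put $b_{\pi(j)}=|Y'_j|$, and read the output $y_j$ from coordinate $\pi(j)$.
- If $Y'$ has two short sides $j,j'$, choose a cyclic $\pi$ with $\pi(j)\ne j'$. Put $b_{\pi(j)}=L$ and $b_{\pi(j')}=1$, and let all other sides be $I$. Since $L\ge H^2$, both $y_j$ and $y_{j'}$ can be read from coordinate $\pi(j)$. Read every other $y_i$ from coordinate $\pi(i)$.

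By (b), the box $Y'$ needs a tower of volume at most $|Y'|+(M+1)LI^{M-2}$. By the choice of $k$, the required heights sum to at most $t_0$. Increase them until their sum is $t_0$, and list the largest last. It is at least $t_0/m\ge L$.

Start with the tower from (a) and treat the boxes in this order. For each box, turn the remaining tower by (c), cut off the required height, and apply (b) to the piece. The result is a surjection onto $\bigoplus\mathbb R^{Y'}=\mathbb R^Y$. Expanding it gives (3.1) with a bounded number of terms.

In each term, $\mathbf c_i$ depends only on $p_{\pi(i)}$, with one exception. In the second case above, $\mathbf c_{j'}$ is a vector depending on $p_{\pi(j)}$ times a scalar depending on $p_{\pi(j')}$. Neither index equals $j'$, and (4.1) holds with $l=\pi(j')$. All other vectors satisfy (4.1) with $w=1$, because $M\ge3$. ∎

### 4.2. The threshold theorem

**Theorem 4.2.** Let $N\ge4$, $\kappa\ge1$ and $\delta>0$. There is $I_0$ with the following property. If $I\ge I_0$, all $I_n$ and $r_n$ lie in $[I/\kappa,I]$, and

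$$P(\mathbf r)\ge I_1\cdots I_N+\delta I^{N-1},$$

then every tensor in $\mathbb R^{I_1\times\cdots\times I_N}$ has a Multiple decomposition with short dimensions $\mathbf r$.

*Proof.* Put $\theta=\kappa^{-M}/2$, $\eta=\theta^2/(8N)$ and $\delta'=\delta/(4N)$. Fix an integer $k\ge10N^2\kappa/\eta$. An integer $h=h(N,\kappa,\delta)$ will be chosen in Step 3. Put

$$q_j=r_j-2h,\qquad H=hk^{N-2},\qquad L_j=\lfloor q_j/k\rfloor-1.$$

We take $I$ large in terms of all these constants. A length is *long* if it is at least $cI$, for a constant $c>0$ that depends only on $N$ and $\kappa$. A value $i_j$ is *high* if $i_j\ge\eta I_j$, and *low* otherwise. Mode $j$ has at most $2\eta I_j$ low values.

*Step 1: the cells assigned to the border.* A *label* $\nu$ is an unordered pair $\{n,m\}$ or an ordered pair $(n,m)$ of distinct modes. Let $J_\nu$ be the set of the other $N-2\ge2$ modes, and let $\pi_\nu$ permute $J_\nu$ cyclically. In each $\langle I_j\rangle$ choose

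- an interval $S_{jn}$ of length $H$ for each $n\ne j$;
- an interval $E_j^\nu$ of length $L_{\pi_\nu(j)}$ for each $\nu$ with $j\in J_\nu$.

There are at most $2N^2$ such intervals in each mode. Start them at successive positive multiples of $\lceil2I/k\rceil$. They consist of low values, and long gaps separate them from each other, from $0$ and from the high values.

For $n\ne m$, and for $\nu=\{n,m\}$ or $\nu=(n,m)$, let

$$\Lambda^\nu_{nm}=\{i:\ i_m\in S_{mn},\ i_j\in E_j^\nu\text{ for }j\in J_\nu\}.$$

This box is a union of $n$-lines. Let $\Lambda$ be the union of all these boxes. Every cell of $\Lambda$ has at most one high coordinate.

We have $|\Lambda_{nm}^\nu|=hI_n\prod_{l\in J_\nu}r_l+O(I^{N-2})$. Two of the boxes are disjoint if they have the same $m$, and otherwise they share at most $H^2I^{N-2}$ cells. Therefore

$$|\Lambda|=P(\mathbf r)-P(\mathbf q)+O(I^{N-2}).\tag{4.2}$$

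*Step 2: distributing the remaining cells.* Put $W_n=\prod_{j\ne n}q_j-2\delta'I^{N-2}$. Then $\theta\Pi\le I_nW_n\le\Pi/(2\theta)$. By (4.2) and the hypothesis,

$$\sum_nI_nW_n+|\Lambda|\ge\Pi.\tag{4.3}$$

Number the modes so that $I_1W_1$ is the smallest of the $I_nW_n$. Put $V=\Pi/I_1$, and replace $W_1$ by $\min\{W_1,V/2\}$. If this changes $W_1$, then every $I_nW_n$ is at least $\Pi/2$, so (4.3) remains true.

Let $\Lambda(x)$ be the part of $\Lambda$ in the slice $i_1=x$. In each cell of $\Lambda(x)$, either $i_2$ or $i_3$ is low, so $|\Lambda(x)|\le4\eta V$. Define the *demand* of the slice by

$$d(x)=V-W_1-|\Lambda(x)|\in[V/4,(1-\theta)V].$$

Divide the total demand among the modes $n\ge2$ in proportion to $I_nW_n$. The share of mode $n$ is at least $\theta^2\Pi/(2N)$, and by (4.3) it is at most $I_nW_n$.

Assign all low slices to mode 2. This uses at most half of its share. All high slices have the same demand, so the remaining shares amount to real numbers $z_2,\dots,z_N$ of high slices, with $z_n\ge\theta^2I_1/(4N)$. For $2\le n<N$ write

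$$z_2+\cdots+z_n=a_n+2\phi_n,\qquad a_n\in\mathbb Z,\quad\phi_n\in[\tfrac14,\tfrac34).$$

Number the high slices from $0$. Modes $n$ and $n+1$ share the demand of slices $a_n$ and $a_n+1$ in the proportions $\phi_n$ and $1-\phi_n$. The runs of unshared high slices go to modes $2,\dots,N$ in order. Each mode now has exactly its share. Each slice has one or two *owners*, and each owner must cover at least $V/16$ cells of it.

Next we choose lines in a fixed slice. Let $l\ne1$ be a mode that is not an owner, which exists because $N\ge4$. For an owner $n$, consider the $n$-lines in the slice whose coordinates outside $\{1,n\}$ are all high. They miss $\Lambda$, since $N-2\ge2$. Group them into *layers* according to $i_l$. A layer covers $v_n$ cells, where

$$(1-2\eta)^{N-3}V/I_l\le v_n\le V/I_l.$$

Write the amount that $n$ must cover as $(a+2\phi)v_n$, with $a\in\mathbb Z$ and $\phi\in[\frac14,\frac34)$. Take $a$ full layers. In the next two layers, take the lines whose coordinate $i_{l'}$ lies in the first fraction $\phi$ of the high values, rounded up. Here $l'\notin\{1,n,l\}$, and $l'$ is the other owner if there is one.

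The first owner starts at the least high value of $i_l$ and moves up. A second owner starts at the greatest value and moves down. Each uses at least $I_l/16-2$ full layers. Together they use at most

$$(1-\theta)(1-2\eta)^{3-N}I_l+4\le(1-\theta/2)I_l$$

layers, out of at least $(1-\theta/4)I_l$. So their lines are disjoint, and a long interval of layers remains unused.

Let $B_n$ be the set of chosen $n$-lines. Let $Y(x)$ be the part of slice $x$ that lies neither in $\Lambda$ nor on a chosen line. Rounding adds at most $2I^{N-4}$ lines per owner and slice. Hence

$$|B_n|\le W_n+2I^{N-3}\le\prod_{j\ne n}q_j-\delta'I^{N-2},\qquad|Y(x)|\le W_1\le\prod_{j\ne1}q_j-\delta'I^{N-2}.\tag{4.4}$$

*Step 3: the matrices $\mathbf K_n$.* The set $\langle I_1\rangle$ splits into at most $5N^2$ intervals, each long or of length at most $H$, on which $\Lambda(x)$, the owners and their amounts are constant. We make the same choices for all slices in one interval.

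Within one slice, cut each mode at the endpoints of the intervals of Step 1, at the first high value, and at the boundaries of the full and partial layers. This gives boundedly many intervals, each long or of length at most $H$.

Thus each $B_n$ and each $Y(x)$ is a disjoint union of at most $m_0$ boxes whose sides are long or at most $H$. The constants $m_0$ and $c$ depend only on $N$ and $\kappa$, and not on $h$. Let $h_0$ be given by Lemma 4.1 for $M,m_0,c,\delta'$, and **set $h=5N^2h_0$**.

By (4.4), for each $n\ge2$ there is a split matrix $\mathbf K_n$ of width $h_0$ with column space $\mathbb R^{B_n}$. There is also such a matrix for each of the at most $5N^2$ sets $Y(x)$. Let $\mathbf K_1$ be a generic linear combination of the latter matrices. It is split of width at most $h$, and for every $x$ its rows indexed by $Y(x)$ are independent. Matching a given tensor on $Y(x)$ in each slice, as in the proof of (3.2), gives

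$$\mathbb R^\Lambda+\sum_{n=1}^N\mathbb R^{I_n}\otimes\operatorname{col}(\mathbf K_n)=\mathbb R^{I_1\times\cdots\times I_N}.\tag{4.5}$$

Let $\mathbf c_j^{(n)}(\sigma,\cdot)$, for $\sigma\in\langle h\rangle$, be the vectors representing $\mathbf K_n$, padded with zeros.

*Step 4: the factor tensors.* Partition each $\langle q_l\rangle$ into $k$ *blocks*, each with more than $L_l$ elements. For a scalar function $w$ on $\langle q_l\rangle$ and an interval $E$ of length $L_l$, a *$w$-balanced code onto $E$* is a vector-valued map $\mathbf f$ on $\langle q_l\rangle$ such that, on each block,

- $\mathbf f$ takes every value $\mathbf e_x$ with $x\in E$;
- the sum of $w(p_l)\mathbf f(p_l)$ over the block is zero.

Such a code exists. If $w$ does not vanish on the whole block, reserve one element where $w\ne0$ to cancel the sum.

For each label $\nu$, each $\sigma\in\langle h\rangle$ and each $j\in J_\nu$, choose a code $\mathbf f_j^{\nu,\sigma}$ on $\langle q_{\pi_\nu(j)}\rangle$ onto $E_j^\nu$. All these codes are $1$-balanced, with the following exception. For $\nu=(n,m)$, let $l\in J_\nu$ and $w$ be given by (4.1) for $\mathbf c_n^{(m)}(\sigma,\cdot)$. The code with $\pi_\nu(j)=l$ is then chosen to be $w$-balanced.

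Fix bijections $\iota_{jn}:\langle h\rangle\times\langle k\rangle^{N-2}\to S_{jn}$. Let each $p_j$ range over its $q_j$ ordinary values and the $2h$ special values $(\sigma,0)$ and $(\sigma,1)$. For $\epsilon>0$, define the fibers as follows.

| Special entries of $p_{-j}$ | $\mathbf a_j(p_{-j})$ |
|---|---|
| only $p_n=(\sigma,1)$ | $\mathbf c_j^{(n)}(\sigma,p_{-n})$ |
| only $p_n=(\sigma,0)$ | $\epsilon\,\mathbf e_{\iota_{jn}(\sigma,\alpha)}$ |
| only $p_n=p_m=(\sigma,0)$ | $\mathbf f_j^{\nu,\sigma}(p_{\pi_\nu(j)})$ with $\nu=\{n,m\}$ |
| only $p_n=(\sigma,0)$ and $p_m=(\sigma,1)$ | $\epsilon\,\mathbf f_j^{\nu,\sigma}(p_{\pi_\nu(j)})$ with $\nu=(n,m)$ |
| any other pattern, including none | $0$ |

Here $\alpha$ lists the blocks containing the $N-2$ ordinary entries of $p_{-j}$.

*Step 5: the product is zero.* Terms of (2.1) with at most one special index vanish, as in Theorem 3.3. Terms with at least three special indices vanish too, because $N\ge4$ and some fiber then has at least three special arguments.

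Now fix two special entries $p_n,p_m$, and sum over the remaining, ordinary entries. Only the third and fourth patterns of the table can contribute.

In the third pattern, $\mathbf a_n$ and $\mathbf a_m$ depend only on the blocks $\alpha$. Each ordinary index enters exactly one code, so summing it over a block gives zero.

In the fourth pattern, $\mathbf a_m$ depends only on $\alpha$, and $\mathbf a_n=\mathbf c_n^{(m)}(\sigma,\cdot)=w(p_l)\mathbf c'$. Summing $p_l$ over a block gives zero by the choice of the $w$-balanced code. Hence $\Phi_{\mathbf r}=0$ at this point, for every $\epsilon$.

*Step 6: the differential is surjective.* If $p_{-n}$ is ordinary, then

$$\mathbf g_n(p_{-n})=\mathbf K_n(:,p_{-n})+O(\epsilon^{N-1}).$$

Suppose that $p_m$ is the only special entry of $p_{-n}$. Ordinary values of $p_n$ give $\mathbf a_m=0$ and contribute nothing to $\mathbf g_n(p_{-n})$. Put

$$\mathbf u^\nu=\mathbf e_{\iota_{mn}(\sigma,\alpha)}\otimes\bigotimes_{j\in J_\nu}\mathbf f_j^{\nu,\sigma}(p_{\pi_\nu(j)}),$$

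with the first factor in mode $m$. The table gives

$$\mathbf g_n(p_{-n})=\begin{cases}\epsilon\,\mathbf u^{\{n,m\}}+O(\epsilon^{N-2}),&p_m=(\sigma,0),\\[2pt] \epsilon^{N-1}\,\mathbf u^{(n,m)},&p_m=(\sigma,1).\end{cases}$$

Since $N-2>1$, the rescaled generators converge to the $\mathbf u^\nu$ as $\epsilon\to0$. As $\sigma$ and the ordinary entries vary, the $\mathbf u^\nu$ include the unit tensor of every $n$-line in $\Lambda_{nm}^\nu$.

By (4.5), the limits of the rescaled columns of the Jacobian span the whole tensor space. Full rank is an open condition, so the differential is surjective for small $\epsilon>0$. Step 5 and Lemma 3.1 complete the proof. ∎

### 4.3. Exact ranks

**Theorem 4.3.** Let $N\ge4$.

1. Fix $\kappa\ge1$ and $\delta>0$. If $I$ is large and all $I_n$ lie in $[I/\kappa,I]$, then
$$\lceil\rho\rceil\le R(I_1,\dots,I_N)\le\lceil\rho+\delta\rceil.$$
2. Put $\rho=I/N^{1/(N-1)}$. For a set of integers $I$ of density one, $R(I,\dots,I)=\lceil\rho\rceil$, and almost every $\mathcal X\in\mathbb R^{I\times\cdots\times I}$ satisfies
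$$\mathrm{GTriRank}(\mathcal X)=\lceil\rho\rceil,\qquad\mathrm{MtpRank}(\mathcal X)=\big(\lceil N\rho\rceil-(N-1)\lceil\rho\rceil,\ \lceil\rho\rceil,\dots,\lceil\rho\rceil\big).$$

*Proof.* The quantity $\rho$ increases with each $I_n$, so $I/(\kappa\gamma)\le\rho\le I/\gamma$. If all $r_n=\lceil\rho+\delta\rceil$, then $r_n\in[I/(2\kappa),I]$ for large $I$, and

$$P(\mathbf r)\ge\Pi(1+\delta/\rho)\ge\Pi+\delta\kappa^{-N}I^{N-1}.$$

Part 1 follows from Theorem 4.2 and Lemma 3.1.

For part 2, note that $\gamma$ is an algebraic integer in $(1,2)$, so it is irrational. Fix $\delta>0$. By Weyl's equidistribution theorem, the integers $I$ with

$$\lceil\rho\rceil-\rho\ge\delta,\qquad\lceil N\rho\rceil-N\rho\ge\delta$$

have lower density at least $1-2\delta$. Since $\delta$ is arbitrary, it suffices to prove the formulas for all large such $I$. Part 1 and Lemma 3.1 give the formulas for $R$ and $\mathrm{GTriRank}$.

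For almost every $\mathcal X$, any decomposition has $P(\mathbf r)\ge I^N$. Maclaurin's inequality gives $P(\mathbf r)\le NI(\|\mathbf r\|_1/N)^M$, and therefore $\|\mathbf r\|_1\ge\lceil N\rho\rceil$.

Let $\mathbf r^*$ be the stated vector. Its entries are $\rho+O(1)$ and sum to $\lceil N\rho\rceil$. Expanding $P$ about $(\rho,\dots,\rho)$ gives

$$P(\mathbf r^*)=I^N+MI\rho^{M-1}\big(\lceil N\rho\rceil-N\rho\big)+O(I^{N-2}).$$

So $\mathbf r^*$ is universal by Theorem 4.2. It is the lexicographically first vector with sum $\lceil N\rho\rceil$ and all entries at most $\lceil\rho\rceil$. Hence it is the Multiple rank. ∎

**Remark 4.1.** The assumption $N\ge4$ is necessary. By [1, Corollary 1.2], the $I\times I\times I$ tensors of triple rank at most $r$ form a set of dimension at most $3(I-1)r^2+1$. For $I\ge2$ this gives $R(I,I,I)>(I+\frac12)/\sqrt3$. Thus $R(I,I,I)>\lceil\rho\rceil$ for a positive proportion of $I$.

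**Remark 4.2.** Part of the convergence result [10, Theorem 4.1] assumes that the map from network weights to the reconstructed tensor is a submersion. On a full grid this map factors through $\Phi_{\mathbf r}$, so the assumption cannot hold when $P(\mathbf r)<\Pi$. Under the hypotheses of Theorem 4.2, the polynomial map $\Phi_{\mathbf r}$ is a submersion at one point, and hence almost everywhere.

## 5. Conclusion

We have replaced the bound (1.1) by the parameter count. For cubical tensors of every order and size, the error is less than seven. For each order $N\ge4$, the count gives the exact maximal rank for a set of sizes of density one, and it leaves two possible values for every other large size. We do not decide between these two values when $\rho$ lies just below an integer. The exact maximal triple rank for $N=3$ also remains open, within the range given by Theorem 3.4 and Remark 4.1.

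The spanning conditions (3.2) and (4.5) resemble those used for the generic subrank in [5, 8]. There the subspaces are generic, whereas here they must be realized by the factor tensors themselves.
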